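# Label-Free Crowdsourcing Matches Supervised Learning for Arbitrary Task Types and Correlated Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for crowdsourcing usually rest on estimating a model of the workers, either for the whole dataset or for each cluster of tasks. We let every task have its own unknown reliabilities and its own unknown weak correlations among workers, so that no such model can be estimated. We assume that responses are noisy and that majority vote, or another known rule, errs with probability at most $\eta$ on each task. We construct a loss, computed from the responses alone, whose expectation measures the true error of every aggregation rule within a factor $1-O(\eta^c)$, up to an offset common to all rules. Minimizing it gives an oracle inequality of the same form as in supervised learning. Given enough tasks, one minimum cut attains the Bayes error within a factor $1+O(\eta^c)$. We also prove that a factor $1+\Omega(\eta^C)$ is unavoidable. Thus the Bayes error is asymptotically attainable without labels exactly when majority vote is uniformly consistent.

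## 1 Introduction

Many datasets are labeled by showing each item to several imperfect workers and combining their answers. The best way to combine them depends on who is accurate on which items, and this has to be learned without seeing a true label.

The standard model is that of Dawid and Skene (1979), in which workers answer independently and each has a single accuracy. Mandal, Kong, Katselis and Srikant (2023) observed that one set of voting weights is inadequate when tasks have different types. For two types, they cluster the tasks spectrally and then estimate reliabilities within each cluster. Their guarantee needs separated types, and it does not identify the best achievable labeling error.

In this paper, we ask whether labeling requires the types to be recovered at all. We allow as many types as tasks, and we allow correlated workers. Majority vote can then be exponentially worse than the best rule, so using its output as ground truth introduces a bias larger than the errors to be compared. Our contributions are as follows.

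1. We construct a label-free loss that measures the error of every aggregation rule to small *relative* accuracy, on every task (Theorem 3.4).
2. For any finite class $\mathcal F$ of rules and $d$ tasks, minimizing this loss gives error at most $1+5\varepsilon$ times the best in $\mathcal F$, plus $O(\log|\mathcal F|/d)$ (Theorem 3.5). For fixed $\varepsilon$ and a fixed error exponent of majority vote, the hidden constant is independent of the numbers of workers and types.
3. Over all rules, the minimization can be replaced by one minimum cut. With logarithmically many workers, this attains $1+o(1)$ times the Bayes error in polynomial time (Theorem 3.7).
4. We prove a converse (Theorem 3.1). For $n$ independent workers with average reliability at least $\bar r$ on each task, the factor $1+o(1)$ is achievable if and only if $n\bar r^2\to\infty$.

## 2 Background

### 2.1 Problem Setting

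There are $n\ge2$ workers and $d\ge2$ tasks. Task $j$ has a deterministic unknown label $y_j\in\{\pm1\}$ and a response vector $X_j\in\{\pm1\}^n$. These vectors are independent, with laws

$$p_j(x)\propto\exp\Big(\sum_i\theta^{(j)}_ix_i+\sum_{i<k}J^{(j)}_{ik}x_ix_k\Big).$$

The fields $\theta^{(j)}$ and symmetric couplings $J^{(j)}$ are unknown and may change arbitrarily with $j$. We call a task *admissible* if it satisfies the next two assumptions.

**Assumption 2.1 (noisy, weakly dependent responses).** For known $h>0$ and $\alpha\in[0,1)$, every worker $i$ satisfies $|\theta_i^{(j)}|\le h$ and $\sum_{k\ne i}|J^{(j)}_{ik}|\le\alpha$.

**Assumption 2.2 (pilot rule).** A known rule $g_0:\{\pm1\}^n\to\{\pm1\}$ satisfies $\mathbb P(g_0(X_j)\ne y_j)\le\eta=e^{-n\gamma}$, for a known $\gamma>0$.

The label guarantee of Mandal et al. concerns independent workers with $\mathbb EX_j=y_jr^{(j)}$, where

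$$|r_i^{(j)}|\le1-2\rho,\qquad \frac1n\sum_i r_i^{(j)}\ge\bar r. \tag{1}$$

By Hoeffding's inequality, (1) implies our assumptions with majority vote as pilot, $\alpha=0$, $\tanh h=1-2\rho$ and $\gamma=\bar r^2/2$. Their further requirement that $r^{(j)}$ take only two values is not used here.

For a rule $f:\{\pm1\}^n\to\{\pm1\}$, define

$$R_j(f)=\mathbb P(f(X_j)\ne y_j),\qquad R(f)=\frac1d\sum_jR_j(f),\qquad R^*=\min_fR(f).$$

An estimate $\hat y$, which may use all the responses, has average error $P_{av}=\frac1d\sum_j\mathbb P(\hat y_j\ne y_j)$.

For lower bounds, we draw the tasks $(\theta,J,y)$ independently from a distribution $G$ on admissible tasks. No procedure can beat the Bayes error $R^*(G)$, even if it knows $G$. Since $\mathbb ER^*\le R^*(G)$, our upper bounds transfer to this setting.

Unless stated otherwise, constants depend only on $(h,\alpha)$. We treat functions and laws on $\{\pm1\}^n$ as vectors, and write $z^i$ for $z$ with coordinate $i$ flipped.

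### 2.2 Related Work: Dawid-Skene Model

For a single type, Gao, Lu and Zhou (2016) found the optimal error exponent and showed that accurate reliability estimates attain it. Bonald and Combes (2017) gave a minimax reliability estimator. Steinhardt and Liang (2016) estimate risks without labels from three views that are independent given the label. That independence fails in our setting, even when $J=0$, because the hidden type couples the workers.

### 2.3 Related Work: Task-Specific Reliability Models

Besides the two-type model, earlier work assumes rank-one reliabilities (Khetan and Oh, 2016), a common ranking of workers (Shah, Balakrishnan and Wainwright, 2021), or blocks of specialists (Kim, Lee and Chung, 2021). The last paper raises the question of higher-rank models without blocks. Jaffe et al. (2016) and Balasubramanian et al. (2026) handle dependent workers by fitting a dependence structure. We assume no structure shared between tasks.

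### 2.4 Related Work: Self-Training

The closest ideas come from self-training. Wei et al. (2021) and Lang et al. (2024) show that a student can correct a teacher when small sets expand under perturbations. Their labels are deterministic functions of the input, and their bounds pay for the probability that a perturbation changes the prediction. In crowdsourcing, that probability can be as large as the Bayes error itself. We avoid this cost by removing noise before adding it back. Frei et al. (2022) reach the Bayes error up to an additive tolerance, for a rotationally symmetric two-component mixture.

Several ingredients are classical. The benchmark $R^*$ is from Robbins (1951). Undoing known noise underlies simulation extrapolation (Cook and Stefanski, 1994) and loss correction (Natarajan et al., 2013). Blum and Chawla (2001) used minimum cuts for semi-supervised learning.

## 3 Main Results

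### 3.1 Limitations of Label-Free Aggregation

Let the pilot be majority vote. Define the *price of missing labels* $\Pi$ as the infimum of all $A$ for which some procedure satisfies

$$\limsup_{d\to\infty}P_{av}\le A\,R^*(G)\quad\text{for every }G.$$

Unlimited data do not make this price equal to one, because two populations can have the same response law and different Bayes rules.

**Theorem 3.1 (lower bound).** Let $a=\tanh h$, $n\ge26$ and $\gamma\le a^2/288$. There are constants $c_0,C_0>0$ such that

$$\Pi\ge1+c_0\eta^{C_0}.$$

This holds already for independent workers satisfying (1) with $\bar r=\sqrt{2\gamma}$.

The proof is in Appendix B. We next show that a power of $\eta$ is all that is lost.

### 3.2 A Label-Free Loss

Let $\mathcal Lu(z)=\sum_i(u(z^i)-u(z))$ and $Q_t=e^{t\mathcal L}$. For $t\ge0$, the symmetric matrix $Q_t$ is the channel that flips each coordinate independently with probability $(1-e^{-2t})/2$. Fix $\tau>0$ and write $Q=Q_\tau$. Inverting each $2\times2$ tensor factor gives

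$$|Q^{-1}(x,z)|=M\,Q(x,z),\qquad M=e^{2n\tau}. \tag{2}$$

Let $g=\operatorname{sgn}(Qg_0)$, with ties broken arbitrarily. For a rule $f$ and $\varepsilon\in(0,1)$, define

$$L_f(z)=\min_{c\in\{\pm1\}}\Big\{\big(Q\mathbf 1_{\{f\ne c\}}\big)(z)+(1-\varepsilon)\mathbf 1\{c\ne g(z)\}\Big\},\qquad \ell_f=Q^{-1}L_f. \tag{3}$$

The quantity $L_f(z)$ scores $f$ on noisy copies of $z$ against a proposed label $c$. Overruling the pilot costs $1-\varepsilon$. The loss $\ell_f(X_j)$ involves neither the label nor the parameters of the task.

The analysis has three steps.

1. The responses $X$ can be represented as a noisy copy of the responses $Z$ of a less noisy, unobserved crowd (Lemma 3.2). Hence $\mathbb E\ell_f(X)=\mathbb EL_f(Z)$.
2. Where the pilot is right, $L_f(Z)$ is nearly the conditional error of $f$. Where the pilot is wrong and this conditional error is small, the pilot is overruled at a cost that does not depend on $f$.
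3. It remains to consider points where the pilot is wrong and the conditional error of $f$ is large. These account for a negligible fraction of the error of $f$ (Lemma 3.3).

Write $\operatorname{Ent}_\nu(u)=\mathbb E_\nu[u\log u]-\mathbb E_\nu u\log\mathbb E_\nu u$ and $\kappa=e^{2h+2}$.

**Lemma 3.2 (removing noise).** There are constants $\tau_0\in(0,1]$ and $C_{LS}\ge1$ with the following property. If $p$ satisfies Assumption 2.1 and $0\le t\le\tau_0$, then $\nu_t=Q_{-t}p$ is a strictly positive probability law, $p\le e^{\kappa nt}\nu_t$, and every function $v$ satisfies

$$\operatorname{Ent}_{\nu_t}(v^2)\le C_{LS}\sum_i\mathbb E_{\nu_t}\big(v(z^i)-v(z)\big)^2. \tag{4}$$

For $\tau\le\tau_0$, we may therefore draw $Z\sim\nu:=\nu_\tau$ and obtain $X\sim p$ by passing $Z$ through $Q$.

**Lemma 3.3 (rare events).** For every $\phi\ge0$ and every $\mathcal E\subseteq\{\pm1\}^n$,

$$\mathbb E\big[(Q\phi)(Z)^2\,\mathbf 1\{Z\in\mathcal E\}\big]\le\nu(\mathcal E)^{\tau/(2C_{LS})}\,\mathbb E\phi(X)^2.$$

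Set $c_1=\tau_0/(8C_{LS})$ and $C_1=32\kappa C_{LS}$. From now on, suppose that $\eta^{c_1}\le1/8$ and choose

$$\eta^{c_1}\le\varepsilon\le\frac18,\qquad \tau=\frac{8C_{LS}\log(1/\varepsilon)}{n\gamma}\le\tau_0,\qquad \Lambda=e^{4\kappa n\tau}=\varepsilon^{-C_1/\gamma}. \tag{5}$$

**Theorem 3.4 (label-free loss).** For every admissible task $j$ there is a number $b_j$ such that all rules $f$ satisfy

$$(1-2\varepsilon)R_j(f)\le\mathbb E\ell_f(X_j)-b_j\le R_j(f). \tag{6}$$

Moreover, any two rules satisfy $|\ell_f-\ell_{f'}|\le\Lambda$ and

$$\mathbb E\big(\ell_f(X_j)-\ell_{f'}(X_j)\big)^2\le\Lambda\big(R_j(f)+R_j(f')\big). \tag{7}$$

There is no additive error in (6). The loss can therefore compare rules whose errors are exponentially smaller than that of the pilot.

### 3.3 Label Estimation for Arbitrary Task Types

The results of this subsection are proved in Appendix A.

**Theorem 3.5 (oracle inequality).** Let $\mathcal F$ be a finite class of rules. Let $\hat f$ minimize $\sum_j\ell_f(X_j)$ over $\mathcal F$, and set $\hat y_j=\hat f(X_j)$. Then

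$$P_{av}\le(1+5\varepsilon)\min_{f\in\mathcal F}R(f)+\frac{10\Lambda\log|\mathcal F|}{\varepsilon d}.$$

This has the form of the standard bound for empirical risk minimization with true labels, with $d$ replaced by $d/\Lambda$. The proof treats tasks one at a time. It applies unchanged when rules also read fixed side information, such as task features or the identities of the $n$ workers assigned from a larger pool.

**Corollary 3.6 (finitely many types).** Suppose $(\theta^{(j)},J^{(j)},y_j)$ takes at most $K$ values. For a class $\mathcal F$ that does not depend on these values,

$$P_{av}\le(1+5\varepsilon)R^*+\frac{C_2\Lambda Kn^2\log(nd)}{\varepsilon d}.$$

For independent workers, $n^2$ can be replaced by $n$.

No separation or balance of the types is required. In the two-type model (1), with $\rho,\bar r,\varepsilon$ fixed, the expected number of wrong labels is at most $(1+5\varepsilon)dR^*+O(n\log(nd))$.

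When nothing is known about the types, we use the following algorithm.

> **Algorithm 1: Labeling by a minimum cut**
>
> **Input:** Responses $X_1,\dots,X_d$, with empirical law $\hat p$.
>
> 1. Compute the entrywise positive part $\hat\nu=(Q^{-1}\hat p)_+$.
> 2. Create terminals $+1$ and $-1$, and two copies of $\{\pm1\}^n$, indexed by $z$ and $x$.
> 3. Join each $z$ to each $x$ with capacity $\hat\nu(z)Q(z,x)$. Join $z$ to terminal $g(z)$ with capacity $(1-\varepsilon)\hat\nu(z)$.
> 4. Find a minimum cut between the terminals. Let $\hat f(x)$ be the terminal on the same side as $x$.
>
> **Return:** $\hat y_j=\hat f(X_j)$.

**Theorem 3.7 (Bayes error).** Algorithm 1 uses $O(nd+8^n)$ arithmetic operations and satisfies

$$P_{av}\le(1+9\varepsilon)R^*+\frac{\Lambda2^n}{\varepsilon d}.$$

The running time is polynomial in $d$ whenever the bound is nontrivial. If both labels occupy a constant fraction of the tasks, then $R^*\ge e^{-O(n)}$, since every response vector has probability at least $e^{-O(n)}$. Taking $\varepsilon=\max(\eta^{c_1},1/n)$ then gives $P_{av}\le(1+o(1))R^*$ whenever $\eta\to0$ and $n\le c\log d$, for a small constant $c$.

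**Corollary 3.8 (sharp threshold).** Fix $h$ and $\alpha$, and let $n\to\infty$ with $\gamma$ allowed to depend on $n$. Then $\Pi\to1$ if and only if $\eta\to0$. If $\eta\to0$ and $\gamma\le a^2/288$, then $\Pi=1+\eta^{\Theta(1)}$. For the class (1) with $\rho$ fixed, the condition is $n\bar r^2\to\infty$.

## 4 Discussion

**Noise is necessary.** Suppose deterministic responses are allowed. Let $P$ be the law of a sign with mean $\bar r<1$, and let $\pi=P(+1)$. Expanding the $n$-th tensor power of $\delta_{-1}=(P-\pi\delta_{+1})/(1-\pi)$ gives $\delta_{-\mathbf 1}=U-V$. Here $U$ and $V$ are nonnegative combinations of product laws whose means are all at least $\bar r$, and $V(-\mathbf 1)=0$.

Give all these components label $+1$, and give $\delta_{-\mathbf 1}$ label $-1$. After normalization, the populations $U$ and $V+\delta_{-\mathbf 1}$ have the same response law, and both have Bayes error zero. They label $-\mathbf 1$ differently, so the price is infinite.

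**An average guarantee on the pilot is not enough.** Let independent workers all have mean $a$ on a fraction $1-\eta/2$ of tasks, and mean $-a$ on the rest. In $G$ every label is $+1$. In $G'$ the label is the sign of the mean. If $e^{-na^2/2}\le\eta/2$, majority vote has average error at most $\eta$ in both. Since $R^*(G)=0$, a procedure with a finite price must asymptotically always answer $+1$. Under $G'$ it then has error $\eta/2$, whereas $R^*(G')\le e^{-na^2/2}$.

**Competing with all rules needs exponentially many tasks.** Appendix C proves the following.

**Proposition 4.1.** Let the pilot be majority vote, let $4$ divide $n$, and let $\gamma\le a^2/288$. If a procedure satisfies $P_{av}\le A(R^*(G)+1/d)$ for all $d$ and $G$, then $A\ge e^{a^2n/30}/24$.

**Scope.** The additive terms make our bounds useful only when $d\eta$ is large. If $d\eta\to0$, the pilot already labels every task correctly with high probability. We do not claim that the minimization in Theorem 3.5 is efficient for general classes. Our constants are very large, and we report no experiments. Under (1), Appendix D gives the explicit value $\Lambda=\varepsilon^{-64/(\rho\bar r^2)}$ for $e^{-\rho n\bar r^2/16}\le\varepsilon\le1/8$.

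## 5 Proof of Theorem 3.4: The Label-Free Loss

We prove Lemma 3.2, then Lemma 3.3, and then combine them. The only outside result needed is the following log-Sobolev inequality under Dobrushin's condition.

**Lemma 5.1 (Marton, 2019; see also Sambale and Sinulis, 2020).** Let $\nu$ be a strictly positive law on $\{\pm1\}^n$ whose single-coordinate conditional probabilities are all at least $b>0$. Suppose that flipping coordinate $k$ changes the conditional law of coordinate $i$ by at most $A_{ik}$ in total variation, where $A_{ii}=0$ and $\|A\|_{2\to2}\le\alpha'<1$. Then $\nu$ satisfies (4) with a constant depending only on $b$ and $\alpha'$.

### 5.1 Removing Noise

We use a shrinking scale of norms, as in the abstract Cauchy-Kovalevskaya theorem (Nirenberg, 1972). For $u=\sum_S\hat u(S)\prod_{k\in S}z_k$ and $s\ge0$, put

$$|u|_s=\sum_S|\hat u(S)|e^{s|S|},\qquad |u|_{s,i}=\sum_{S\ni i}|\hat u(S)|e^{s|S|}.$$

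Multiplying monomials takes symmetric differences of index sets. Hence $|uv|_s\le|u|_s|v|_s$ and $|uv|_{s,i}\le|u|_{s,i}|v|_s+|u|_s|v|_{s,i}$. Summing the exponential series gives $|e^u|_{s,i}\le|u|_{s,i}e^{|u|_s}$.

The entries of $\nu_t$ sum to one. While they are positive, $H_t=\log\nu_t$ solves

$$\partial_tH_t=-\sum_k\big(e^{D_kH_t}-1\big),\qquad D_kH(z)=H(z^k)-H(z). \tag{8}$$

We have $|D_kH|_s=2|H|_{s,k}$ and $\sum_k|D_kH|_{s,i}=2\partial_s|H|_{s,i}$. With $B(t,s)=\max_i|H_t|_{s,i}$, it follows that

$$|\partial_tH_t|_{s,i}\le2e^{2B(t,s)}\,\partial_s|H_t|_{s,i}. \tag{9}$$

Assumption 2.1 gives $B(0,3)\le B_0:=e^6(h+1)$. Set $\omega=2e^{2B_0+2}$ and $s(t)=3-\omega t$, for $0\le t\le1/\omega$.

As long as $\nu_t>0$ and $B(t,s(t))\le B_0+1$, inequality (9) shows that each locally Lipschitz function $t\mapsto|H_t|_{s(t),i}$ is nonincreasing. Thus in fact $B(t,s(t))\le B_0$. All entries of $\nu_t$ are then within a factor $e^{2nB_0}$ of one another, so none can approach zero. By continuity, both conditions persist until $t=1/\omega$. In particular, $B(t,2)\le B_0$ on this interval.

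Apply (9) at $s=1$ and use $|S|\le e^{|S|}$. This gives $|\partial_tH_t|_{1,i}\le\omega B_0$. For $t\le\tau_0:=(1-\alpha)/(2\omega B_0)$, we obtain $|H_t-H_0|_{1,i}\le(1-\alpha)/2$. Consequently,

$$\sum_{S\ni i}(|S|-1)|\hat H_t(S)|\le\frac{1+\alpha}2,\qquad |H_t|_{0,i}\le h+1. \tag{10}$$

Under $\nu_t$, the conditional probability that $z_i=1$ is $(1+\tanh m_i)/2$, where

$$m_i=\sum_{S\ni i}\hat H_t(S)\prod_{k\in S\setminus\{i\}}z_k,\qquad |m_i|\le h+1.$$

Flipping $z_k$, $k\ne i$, changes this probability by at most $A_{ik}=\sum_{S\ni i,k}|\hat H_t(S)|$. The matrix $A$ is symmetric, and by (10) its row sums are at most $(1+\alpha)/2$. So is its spectral norm, and Lemma 5.1 gives (4).

Finally, (8) and (10) give $\partial_tH_t\ge-\kappa n$, so $p\le e^{\kappa nt}\nu_t$. This proves Lemma 3.2. ∎

### 5.2 Conditional Errors on Rare Events

We follow the argument of Gross (1975), with a measure that changes in time. By continuity, we may assume $\phi>0$. Let $u=Q_t\phi$, $q=2e^{t/C_{LS}}$ and $F(t)=\mathbb E_{\nu_t}u^q$. Since $\partial_t\nu_t=-\mathcal L\nu_t$ and $\mathcal L$ is symmetric,

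$$qF\,\frac{d}{dt}\frac{\log F}{q}=\frac{\operatorname{Ent}_{\nu_t}(u^q)}{C_{LS}}-\mathbb E_{\nu_t}\big[\mathcal L(u^q)-qu^{q-1}\mathcal Lu\big]. \tag{11}$$

For $q\ge2$ and $\xi,\zeta>0$, the weighted AM-GM inequality gives $(q-2)\xi^q+2(\xi\zeta)^{q/2}\ge q\xi^{q-1}\zeta$. Equivalently,

$$\zeta^q-\xi^q-q\xi^{q-1}(\zeta-\xi)\ge(\zeta^{q/2}-\xi^{q/2})^2.$$

Use this with $\xi=u(z)$ and $\zeta=u(z^i)$, and apply (4) to $v=u^{q/2}$. The right side of (11) is then nonpositive. At time $\tau$ we obtain $\|Q\phi\|_{L^q(\nu)}\le\|\phi\|_{L^2(p)}$. By Hölder's inequality,

$$\mathbb E_\nu\big[(Q\phi)^2\mathbf 1_{\mathcal E}\big]\le\nu(\mathcal E)^{1-2/q}\,\mathbb E_p\phi^2.$$

Since $1-2/q=1-e^{-\tau/C_{LS}}\ge\tau/(2C_{LS})$, Lemma 3.3 follows. ∎

### 5.3 Proof of Theorem 3.4

Fix task $j$ and drop its index from $X,y,p$. If $g(z)\ne y$, then $\mathbb P(g_0(X)\ne y\mid Z=z)\ge1/2$. Hence $\mathbb P(g(Z)\ne y)\le2\eta\le\sqrt\eta$. Lemma 3.3 and (5) give, for every $\phi\ge0$,

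$$\mathbb E\big[(Q\phi)(Z)^2\,\mathbf 1\{g(Z)\ne y\}\big]\le\varepsilon^2\,\mathbb E\phi(X)^2. \tag{12}$$

Lemma 3.2 gives $Q\nu\le e^{\kappa n\tau}\nu$, and also $M\le e^{\kappa n\tau}$. Therefore

$$M^2Q^2\nu\le\Lambda\nu. \tag{13}$$

Summing (13) shows that $M\le M^2\le\Lambda$. Applying $Q$ to it shows that $M^2Q^2p\le\Lambda p$.

Take $\phi=\mathbf 1_{\{f\ne y\}}$ and $u=Q\phi\in[0,1]$, so that $\mathbb Eu(Z)=\mathbb E\phi(X)^2=R_j(f)$. Comparing the two choices of $c$ in (3) gives

$$L_f=u+(1-\varepsilon)\mathbf 1\{g\ne y\}-\delta,$$

where

$$\delta=\begin{cases}(2u-2+\varepsilon)_+\le\varepsilon u&\text{if }g=y,\\ (2u-\varepsilon)_+\le u^2/\varepsilon&\text{if }g\ne y.\end{cases}$$

By (12), $0\le\mathbb E\delta(Z)\le2\varepsilon R_j(f)$. Also $\mathbb E\ell_f(X)=\langle Q\nu,Q^{-1}L_f\rangle=\mathbb EL_f(Z)$. This proves (6) with $b_j=(1-\varepsilon)\mathbb P(g(Z)\ne y)$.

Let $\mathcal D=\{f\ne f'\}$. By (3) and (2),

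$$|L_f-L_{f'}|\le Q\mathbf 1_{\mathcal D},\qquad |\ell_f-\ell_{f'}|\le MQ^2\mathbf 1_{\mathcal D}\le\Lambda. \tag{14}$$

Since $Q^2\mathbf 1_{\mathcal D}\le1$, the left side of (7) is at most $M^2\langle Q^2p,\mathbf 1_{\mathcal D}\rangle\le\Lambda p(\mathcal D)$. One of the two rules errs at each point of $\mathcal D$, so $p(\mathcal D)\le R_j(f)+R_j(f')$. ∎

## 6 Conclusion

We showed that near-optimal labeling does not require recovering task types, reliabilities or correlations. A pilot with uniformly small error and some noise in the responses suffice to compare all aggregation rules, and the remaining price of missing labels is a power of the pilot's error. The best dependence of $\Lambda$ on $\gamma$ remains open, as does efficient minimization of the loss over structured classes.

## Appendix A: Label Estimation Performance

### A.1 Proof of Theorem 3.5

Let $f^*$ minimize $R$ over $\mathcal F$. Put $\lambda=(1+\varepsilon)/(1-2\varepsilon)\le1+4\varepsilon$ and

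$$W_j(f)=\mathbf 1\{f(X_j)\ne y_j\}-\lambda\big(\ell_f(X_j)-\ell_{f^*}(X_j)\big).$$

By the choice of $\hat f$, the number of wrong labels is at most $\sum_jW_j(\hat f)$. Theorem 3.4 gives

$$\mathbb EW_j(f)\le-\varepsilon R_j(f)+\lambda R_j(f^*),\quad |W_j(f)|\le3\Lambda,\quad \mathbb EW_j(f)^2\le10\Lambda\big(R_j(f)+R_j(f^*)\big).$$

Set $t=\varepsilon/(10\Lambda)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\mathbb Ee^{tW_j(f)}\le t(\lambda+\varepsilon)R_j(f^*).$$

Jensen's inequality and independence of the tasks now give

$$d\,P_{av}\le\frac1t\log\sum_{f\in\mathcal F}\mathbb Ee^{t\sum_jW_j(f)}\le\frac{\log|\mathcal F|}t+(1+5\varepsilon)d\,R(f^*).\qquad\blacksquare$$

### A.2 Proof of Corollary 3.6

Consider models with $K$ labeled components, weights in $\{0,1/d,\dots,1\}$, and parameters that satisfy Assumption 2.1 and are multiples of $1/(2n^2d)$. Let $\mathcal F$ contain one Bayes rule for each. Then $\log|\mathcal F|=O(Kn^2\log(nd))$, or $O(Kn\log(nd))$ without couplings.

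Rounding the true parameters toward zero changes the exponent in each $p_j$ by at most $1/(2d)$. It therefore changes every probability by a factor between $e^{-1/d}$ and $e^{1/d}$. The Bayes rule of the rounded model has true error at most $e^{2/d}R^*\le R^*+4/d$. Apply Theorem 3.5. ∎

### A.3 Proof of Theorem 3.7

A cut assigns signs $f(x)$ and $c(z)$ to the two copies of the cube. Minimizing its capacity over $c$ gives $\langle\hat\nu,L_f\rangle$, so $\hat f$ minimizes this quantity over all rules. The graph has $O(2^n)$ vertices, and a cubic maximum-flow algorithm gives the running time.

Let $\bar p$ and $\bar\nu=Q^{-1}\bar p$ be the laws averaged over tasks. Put $\chi_1=\sum_z(\hat\nu(z)-\bar\nu(z))^2/\bar\nu(z)$. Taking positive parts cannot increase the distance to $\bar\nu$. Independence, (2) and the average of (13) give

$$\mathbb E(\hat\nu(z)-\bar\nu(z))^2\le\frac{M^2}d\sum_xQ(z,x)^2\bar p(x)\le\frac{M^2}d(Q^2\bar\nu)(z)\le\frac\Lambda d\bar\nu(z).$$

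Thus $\mathbb E\chi_1\le\Lambda2^n/d$. Let $f^*$ attain $R^*$, and let $\mathcal D=\{\hat f\ne f^*\}$. By (6), optimality of $\hat f$, (14) and Cauchy-Schwarz,

$$(1-2\varepsilon)R(\hat f)-R^*\le\langle\bar\nu-\hat\nu,L_{\hat f}-L_{f^*}\rangle\le\sqrt{\chi_1\,\bar p(\mathcal D)}\le\varepsilon\big(R(\hat f)+R^*\big)+\frac{\chi_1}{4\varepsilon}.$$

It remains to pass to the observed tasks. Let $\hat\pi$ be the empirical law of the pairs $(X_j,y_j)$, let $\pi=\mathbb E\hat\pi$, and put $\chi_2=\sum(\hat\pi-\pi)^2/\pi$, summed over the support of $\pi$. Then $\mathbb E\chi_2\le2^{n+1}/d$. By Cauchy-Schwarz, the fraction of wrong labels is at most

$$R(\hat f)+\sqrt{\chi_2R(\hat f)}\le(1+\varepsilon)R(\hat f)+\frac{\chi_2}{4\varepsilon}.$$

For $\varepsilon\le1/8$, we have $(1+\varepsilon)^2/(1-3\varepsilon)\le1+9\varepsilon$ and $(1+\varepsilon)/(1-3\varepsilon)\le2$. Combining the last two displays and taking expectations proves the theorem. ∎

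### A.4 Proof of Corollary 3.8

For small $\eta$, Theorem 3.7 with $\varepsilon=\eta^{c_1}$ gives $\Pi\le1+9\eta^{c_1}$. Theorem 3.1 gives the corresponding lower bound. If $\eta$ stays bounded away from zero along a subsequence, then $\gamma\to0$ there, and Theorem 3.1 keeps $\Pi$ away from one. Both bounds apply to the class (1). ∎

## Appendix B: Proof of Theorem 3.1: Lower Bound on the Price

We construct a population whose response law is unchanged when all labels are negated, although its posterior at a tied vote is biased. The polynomial used is a discrete analogue of the products that control the heat equation (Fattorini and Russell, 1971).

Let $N$ be the largest even integer at most $n$. Any remaining worker tosses a fair coin. Let $\bar r=\sqrt{2\gamma}\le a/12$, and let $\Gamma$ be the smallest even integer at least $n\bar r/a$. Then $2\le\Gamma\le n/12+2\le N/6$.

**Encoding tasks.** Let $b$ and $m\ge0$ be even, with $|b|+m\le N$. Define a law $P_{b,m}$ as follows. Draw a uniform mean vector in $\{0,\pm a\}^N$ with $m$ zeros and sum $ab$, and then draw independent responses with these means. If $|b|\ge\Gamma$, this is a mixture of tasks satisfying (1) with label $\operatorname{sgn}b$.

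For a formal variable $\zeta$, put $w=(\zeta+\zeta^{-1})/2$. Let $\Psi$ be the linear map with $\Psi(\zeta^b)=P_{b,0}$. Replacing each zero mean by an independent uniform choice of $\pm a$ preserves the response law. Hence $\Psi(\zeta^bw^m)=P_{b,m}$.

**A polynomial identity.** The Chebyshev polynomial $T_\Gamma$ satisfies

$$\frac{\zeta^\Gamma+\zeta^{-\Gamma}}2=T_\Gamma(w)=\prod_{k=1}^{\Gamma/2}\frac{w^2-w_k^2}{1-w_k^2},\qquad 0<w_k=\cos\frac{(2k-1)\pi}{2\Gamma}\le e^{-k^2/\Gamma^2}.$$

Let $\mu=12\Gamma^2/N$, $\varphi(x)=\min(x^2,\sqrt x)$ and $q_k=\lceil\Gamma^2\varphi(k/\mu)/k^2\rceil$. Define

$$\psi(w)=\prod_{k=1}^{\Gamma/2}\frac{w^{2q_k}-w_k^{2q_k}}{1-w_k^{2q_k}},\qquad \chi=\psi/T_\Gamma.$$

Each factor of $\chi$ is a normalized geometric sum. So $\chi$ is a polynomial in $w^2$ with nonnegative coefficients summing to one. Comparing decreasing sums with integrals gives

$$\deg\psi\le\Gamma+\frac{2\Gamma^2}{\mu}\int_0^\infty\min(1,x^{-3/2})\,dx=\Gamma+\frac N2.$$

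In the same way, the sum $\|\psi\|_1$ of the absolute coefficients of $\psi$ satisfies

$$\log\|\psi\|_1\le\sum_k\log\coth\varphi(k/\mu)\le\mu\int_0^\infty\log\coth\varphi(x)\,dx=O(1+n\gamma).$$

Since $1=2\zeta^\Gamma T_\Gamma(w)-\zeta^{2\Gamma}$, we have

$$\chi(w)=2\zeta^\Gamma\psi(w)-\zeta^{2\Gamma}\chi(w)=:\sum_{b\in\{\Gamma,2\Gamma\}}\sum_mc_{b,m}\zeta^bw^m.$$

Every term has $b+m\le3\Gamma+N/2\le N$. Also $B:=\sum|c_{b,m}|=2\|\psi\|_1+1\le e^{O(1+n\gamma)}$. The left side is invariant under $\zeta\mapsto\zeta^{-1}$, so

$$\sum c_{b,m}P_{b,m}=\Psi(\chi)=\sum c_{b,m}P_{-b,m}. \tag{15}$$

**Two populations.** Under $G$, choose $(b,m)$ with probability $|c_{b,m}|/B$, set $y=\operatorname{sgn}c_{b,m}$, and draw the task from the mixture $P_{yb,m}$. Obtain $G'$ by negating the label and all means. By (15), $G$ and $G'$ have the same response law. By symmetry, they have the same Bayes error.

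Let $S$ be the sum of the $N$ responses, and put

$$\Delta(s)=\mathbb P_G(S=s,y=1)-\mathbb P_G(S=s,y=-1).$$

The corresponding function for $G'$ is $-\Delta(-s)$.

Under $P_{0,m}$, the sum $S$ is distributed as the difference of two independent copies of a sum of $N/2$ independent signs. By Chebyshev's inequality, such a sum puts mass at least $3/4$ on at most $2\sqrt N$ values. Cauchy-Schwarz gives $P_{0,m}(S=0)\ge1/(4\sqrt N)$. Hence, by (15),

$$\Delta(0)=\frac{\Psi(\chi)(S=0)}B\ge\frac1{4B\sqrt N}.$$

Put $\sigma=1-a^2$. On every task, the characteristic function of $(S+N)/2$ has modulus at most $\exp(-\sigma Nt^2/(2\pi^2))$ for $|t|\le\pi$. By Fourier inversion, adjacent point probabilities differ by at most

$$\frac1{2\pi}\int_{\mathbb R}|t|\,e^{-\sigma Nt^2/(2\pi^2)}dt\le\frac4{\sigma N}.$$

So $\Delta(s)\ge\Delta(0)/2$ for all even $s$ with $|s|\le s_0:=\sigma N\Delta(0)/4$. There are at least $s_0/2$ such values.

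**The excess error.** By independence and exchangeability, the posterior of $y_j$ given all responses depends only on $S_j$. At each of the above values of $S_j$, answering $-1$ has excess cost at least $\Delta(0)/2$ under $G$. Answering $+1$ has at least that cost under $G'$. Any procedure behaves identically under the two populations, so its two excess errors sum to at least

$$\frac{s_0\Delta(0)}4\ge\frac{\sigma}{256B^2}.$$

The two Bayes errors sum to at most one. Therefore $\Pi\ge1+\sigma/(256B^2)\ge1+c_0\eta^{C_0}$. ∎

## Appendix C: Proof of Proposition 4.1

Let $\bar r=\sqrt{2\gamma}\le a/12$. Generate a task with independent workers as follows. Its label is uniform. Half of the workers have reliability $2\bar r$. The others have reliabilities $a(s,-s)$, where $s$ is uniform on $\{\pm1\}^{n/4}$. This task satisfies (1). Let $G$ be uniform on $2d$ independently generated tasks.

The Bhattacharyya coefficient $\sum_x\sqrt{p(x)p'(x)}$ of two such tasks has expectation at most $(1-a^2/2)^{n/4}$. The Bayes error is at most $1/(2d)$ times the sum of these coefficients over unordered pairs. Hence $\mathbb ER^*(G)\le de^{-a^2n/8}$.

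With probability at least $1/2$, the index drawn for task $j$ is drawn for no other task. On this event, after averaging over $G$, only the first half of $X_j$ carries information about $y_j$. A test between two equally likely laws errs with probability at least a quarter of their squared Bhattacharyya coefficient. Therefore

$$\mathbb EP_{av}\ge\tfrac18(1-4\bar r^2)^{n/2}\ge\tfrac18e^{-a^2n/36}.$$

Taking $d=\lceil e^{a^2n/16}\rceil$ gives $\frac18e^{-a^2n/36}\le3Ae^{-a^2n/16}$, which implies the claim. ∎

## Appendix D: Explicit Constants for Independent Workers

The proofs of Theorems 3.4, 3.5 and 3.7 use the model only through positivity of $\nu$, (12) and (13). We verify these directly under (1), without Lemma 5.1. Let $g$ be majority vote, and let $Q$ have flip probability $\beta=8\log(1/\varepsilon)/(n\bar r^2)\le\rho/2$. By symmetry, take $y=1$.

The $Z_i$ are independent with means $t_i=r_i/(1-2\beta)$, and each value has probability at least $\rho/2$. Thus $Q\nu\le(1+2\beta/\rho)^n\nu$ and $M=(1-2\beta)^{-n}\le e^{2\beta n/\rho}$. This gives (13) with $\Lambda=e^{8\beta n/\rho}=\varepsilon^{-64/(\rho\bar r^2)}$.

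For a single coordinate, put $u=Q\phi$, $U=\mathbb Eu(Z_i)^2$ and $D=u(1)-u(-1)$. Direct calculation and Cauchy-Schwarz give

$$\mathbb E\phi(X_i)^2\ge U+\beta D^2,\qquad |\operatorname{Cov}(Z_i,u(Z_i)^2)|\le\sqrt U\,|D|.$$

Let $\lambda=\beta\bar r/2$ and $k_i=1-\lambda t_i+\lambda^2/(2\beta)\ge1/2$. Then

$$\mathbb E\big[(1-\lambda Z_i)u(Z_i)^2\big]\le k_iU+\beta D^2/2\le k_i\,\mathbb E\phi(X_i)^2.$$

This compares two positive semidefinite quadratic forms in $\phi$, so it is preserved by tensor products. On $\{g(Z)\ne1\}$, we have $\prod_i(1-\lambda Z_i)\ge(1-\lambda^2)^{n/2}$. Hence (12) holds, because

$$(1-\lambda^2)^{-n/2}\prod_ik_i\le\exp\big(-n\lambda\bar r+n\lambda^2/\beta\big)=e^{-\beta n\bar r^2/4}=\varepsilon^2.\qquad\blacksquare$$
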